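# Distillation Under Misspecification: Halfspaces, Three Classes, and a Factorization of Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Koehler, Moitra and Yau [CKMY20] showed that when labels come from a halfspace with Massart noise, blackbox access to any teacher suffices to efficiently find a halfspace that is just as accurate. We ask whether this form of knowledge distillation is stable under small changes to the model. For statistical query (SQ) algorithms, we show that it is not.

1. Suppose the noise rate may exceed $1/2$ by $o(1)$. Then no polynomial SQ algorithm can find a halfspace with error below 49%, even if the teacher is Bayes optimal and both it and the target halfspace have error below 1%. If the teacher also reports its confidence, the problem is easy.
2. With three classes, distillation fails just as badly at every constant Massart noise rate. In particular, proper learning to error $\eta+\epsilon$ does not extend from two classes to three.
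3. Both results rest on a fact about polynomial approximation. Parity on $N$ bits is the product of two Boolean functions that each have sandwiching polynomials of degree $o(N)$ in $L_\alpha$. This holds for every $\alpha<2$ and is impossible at $\alpha=2$.

## 1 Introduction

A common way to obtain a simple predictor is to train a complicated one and then compress it. This is called *knowledge distillation* [HVD15]. We are given labeled examples $(X,Y)$ and a *teacher* $h$, and we want a *student* from a simple class whose error is close to that of $h$. There are two natural kinds of access to the teacher:

1. *Hard labels*: we may query its prediction $h(x)$.
2. *Soft labels*: we may query its estimate of $\mathbb E[Y\mid X=x]$.

When the student is a halfspace and the labels are arbitrary, neither kind is enough. Given a data set on which some halfspace has accuracy 99%, it is NP-hard to find one with accuracy 51% [GR09, FGKP09], although a lookup table is an optimal teacher.

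Massart noise changes the picture. Here the label given by an unknown halfspace is flipped with a probability that depends on the example but is at most $\eta<1/2$. Diakonikolas, Gouleakis and Tzamos [DGT19] gave an improper learner with error $\eta+\epsilon$. Chen et al. [CKMY20] gave a proper one, and went further: in polynomial time, hard labels from *any* teacher $h$ yield a halfspace with error $\mathrm{err}(h)+\epsilon$.

Their theorem requires the Bayes classifier to be exactly a halfspace. A mild relaxation is to let the halfspace be wrong where the label is almost a fair coin, that is, to allow noise rate $1/2+\zeta$. This is the $\zeta$-misspecified generalized linear model of [CKMY20] with the zero link function.

Chen et al. remark (Section 6.5) that lossless distillation is unlikely when $\zeta>0$, because agnostic learning embeds into the model. But the embedding dilutes every label with noise, so it only forces the student to lose about $\zeta$. It leaves open the guarantee that one would hope for:

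*Can every teacher be distilled into a halfspace with error $\mathrm{err}(h)+O(\zeta)+\epsilon$? More generally, does distillation survive small departures from the binary Massart model?*

Known lower bounds for Massart halfspaces do not address this. They concern learning to nearly optimal error without a teacher [CKMY20, DK22, NT22], and a Bayes optimal teacher makes their instances easy.

### 1.1 Our Results

With soft labels the answer is yes, by linear programming (Proposition 6.2). With hard labels the student can lose everything.

**Theorem 1.1** (Informal, see Theorem 6.1). *Fix $\epsilon>0$. There are distributions arising from halfspaces with $(1/2+o(1))$-Massart noise for which the Bayes classifier is known to the learner, both it and the target have error at most $\epsilon$, and no polynomial SQ algorithm finds a halfspace with error below $1/2-\epsilon$.*

This raises the known loss from about $\zeta$ to essentially $1/2$, the largest possible. It also gives a superpolynomial separation between hard and soft labels from the same teacher. A statistical separation, for rotation invariant algorithms in logistic regression, was recently shown in [GYWB26].

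Next we keep the noise rate small and add one more label.

**Theorem 1.2** (Informal, see Theorem 7.1). *Fix $\eta>0$. There are distributions arising from three-class linear classifiers with $\eta$-Massart noise for which a known teacher has error at most $\eta$, and no polynomial SQ algorithm finds a linear classifier with error below $1/2-\eta$.*

The closest earlier result is due to Diakonikolas, Ma, Ren and Tzamos [DMRT25]. Under random classification noise, they rule out error $\mathsf{OPT}+\epsilon$ for three classes, and large approximation factors for many classes. Their bounds cover improper learners, but do not give the learner an accurate teacher. Ours isolates the cost of being proper, and has an almost maximal gap with three classes.

Both theorems come from the following statement. Let $\chi$ denote parity.

**Theorem 1.3** (Informal, see Theorem 4.1). *For every $\alpha<2$ and infinitely many $N$, there is $u:\{\pm1\}^N\to\{\pm1\}$ such that each of $u$ and $\chi u$ lies between two polynomials of degree $o(N)$ whose $L_\alpha$ distance is $o(1)$.*

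At $\alpha=2$, the product of the two approximants would have degree $o(N)$ and correlate with parity, which is impossible.

It was conjectured that low and high degree functions respond to noise in $L_\alpha$ much as they do in $L_2$ [MN14, EI20]. A counterexample to the first of these conjectures for $1<\alpha<2$ appeared recently [HS26]. We do not use that result, and we claim no novelty for the gap between $L_\alpha$ and $L_2$ itself. What we need, and believe to be new, is that $u$ and $\chi u$ can be approximated simultaneously.

Our lower bounds are unconditional but apply only to SQ algorithms. We do not know how to base them on a standard cryptographic assumption.

**Roadmap.** Section 2 describes the main ideas and Section 3 fixes definitions. Section 4 proves Theorem 1.3. Section 5 turns it into a general SQ lower bound, which we apply to halfspaces in Section 6 and to three classes in Section 7.

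## 2 Overview of Techniques

**Where the earlier argument breaks.** The algorithm of [CKMY20] extracts a cutting plane from the region where the student disagrees with the teacher. The cut is valid because $Y\langle w^*,X\rangle$ has nonnegative conditional mean at every point. With noise rate $1/2+\zeta$, this mean can be as low as $-2\zeta|\langle w^*,X\rangle|$. So a faint bias on points with large scores might cancel a strong signal on points with small scores. We must make this cancellation hold for all statistical queries.

**Signal and background.** Hide $\ell$ blocks $y_1,\dots,y_\ell$ of $N$ bits in a long random string. Let $s=(u-\chi u)/2$, which is $\pm1$ on odd blocks and $0$ on even blocks. The ideal score is $z_0\sum_i s(y_i)$, where $z_0$ is a public bit.

A *signal* example has exactly one odd block and has score $1$. A *background* example is uniformly random and has score of order $\sqrt\ell$. Tests of degree below $N$ cannot see the parity of a block. To them, the signal looks like the background tilted by about $1/\sqrt\ell$, and a label bias of that order on the background cancels it.

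As in [DK22], the features are monomials and the target is a polynomial threshold function. To get a bound superpolynomial in the number of features, the target must have degree $o(N)$. Theorem 1.3 provides this. We replace $s$ by a polynomial approximation, and add a nonnegative polynomial *envelope* that dominates the error pointwise.

**Keeping the student from using the envelope.** We multiply these features by the teacher's label, so agreeing with the teacher means having a positive score. Features that are odd in $z_0$ cannot give a positive score on more than half of the background. The features needed for the envelope can, since they include the constant.

We therefore add skewed $\alpha$-stable noise to the latter features. When $\alpha$ is close to $2$, the noise is almost symmetric in every direction and drowns the typical value of every polynomial. The true envelope is nonnegative and tiny in $L_\alpha$, so it meets only the very light lower tail of the noise. This is why we need approximation in $L_\alpha$ for $\alpha$ near $2$.

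**Factoring parity.** Counting modulo four on $n$ bits has Fourier mass near level $n/2$, but it can be approximated in $L_\alpha$ with degree $(1/2-\Omega(1))n$. Composing it with itself gives a function $v$ whose $L_\alpha$ degree is far below its Fourier levels. Multiplying parity by $v$ then lowers the degree of parity by much more than the degree of $v$. A second recursion repeats this trade until both factors have small degree.

## 3 Technical Preliminaries

### 3.1 Generative Model

**Definition 3.1** (Massart noise). For $\eta\in[0,1]$, a distribution over $(X,Y)$ *arises from $f$ with $\eta$-Massart noise* if $\Pr[Y\ne f(X)\mid X]\le\eta$ almost surely. We write $\mathrm{err}(g)=\Pr[g(X)\neq Y]$.

A *linear classifier* on $\mathbb R^D$ assigns an affine score to each label and outputs the label with the highest score, breaking ties in a fixed order. With labels $\{\pm1\}$ it is a *halfspace*.

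**Definition 3.2** (Statistical queries [Kea98]). A query is a function $\psi(X,Y)\in[-1,1]$. An oracle of tolerance $\tau$ returns any number within $\tau$ of $\mathbb E\psi$.

A family of distributions in dimension $D$ is *$(C,\epsilon)$-hard* if the following holds for every randomized algorithm that makes at most $D^C$ queries of tolerance $D^{-C}$ and outputs a linear classifier. For some member of the family and some valid oracle, the output has error at least $1/2-\epsilon$ with probability at least $0.99$.

The algorithm has unlimited computation and may depend on the family. Our teacher is the same for every member, so the algorithm knows it completely.

### 3.2 Notation

Norms and densities on a cube are with respect to the uniform measure, and logarithms are base two. We write $y_T=\prod_{k\in T}y_k$, and $\hat q(T)$ for the corresponding Fourier coefficient. The product of all coordinates of a string $y$ is $\chi(y)$. The string is *odd* if $\chi(y)=-1$, and *even* otherwise.

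For a fixed $\alpha\in(1,2)$, a *sandwich of error $\tau$* for $f$ is a pair of real polynomials $(p,e)$ with $|f-p|\le e$ pointwise and $\|e\|_\alpha\le\tau$. We call $p$ the *center* and $e$ the *envelope*. Thus $p\pm e$ are sandwiching polynomials in the sense of [Baz09].

### 3.3 Miscellaneous Tools

We use Hoeffding's inequality, Khintchine's inequality $\|\sum_{k\le N}y_k\|_q\le\sqrt{qN}$, and the following standard facts.

**Fact 3.3** (Skewed stable laws, [ST94, Chapter 1]). *For each $\alpha\in(1,2)$ there is an integrable random variable $S$ with $\mathbb E\exp(-\gamma S)=\exp(\gamma^\alpha)$ for all $\gamma\ge0$. In particular, $\Pr[S\le-r]\le \exp(1-r)$.*

*For independent copies $S_i$ and reals $a_i\ge0$, the sum $\sum a_iS_i$ has the law of $(\sum a_i^\alpha)^{1/\alpha}S$. As $\alpha\to2$, the distribution function of $S$ converges uniformly to that of $\mathcal N(0,2)$.*

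## 4 Factoring Parity

In this section we prove the following.

**Theorem 4.1.** *Fix $\alpha\in(1,2)$ and $\kappa\in(0,1/2)$. There is $A\geq 1$ such that for every sufficiently large $L$, there are $N\in[L,L^A]$ and $u:\{\pm1\}^N\to\{\pm1\}$ for which both $u$ and $\chi u$ have sandwiches of error $2^{-L}$, with centers and envelopes of degree at most $\kappa N$.*

### 4.1 Counting Modulo Four

For odd $n$, let $H(x)=\sqrt2\sin(\frac\pi4\sum_{j}x_j)$ on $\{\pm1\}^n$. This function is $\pm1$-valued and satisfies $H(-x)=-H(x)$, so it is balanced.

**Lemma 4.2.** *There are constants $0<\kappa_0<\lambda<1/2$ and $0<\xi\le\lambda$, depending only on $\alpha$, with the following property. For all large odd $n$ there are real polynomials $P,Q,G$ such that:*

1. *$\deg P\le\kappa_0n$, and $\hat Q(T)=0$ unless $\lambda n\le|T|\le(1-\lambda)n$;*
2. *$|H-P|\le G$ and $|H-Q|\le G$ pointwise;*
3. *$\deg G\le(1-\xi)n$ and $\|G\|_\alpha\le2^{-\Omega(n)}$.*

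*Proof.* Put $\vartheta=\alpha\pi/8<\pi/4$. For complex $w$ with $|w|<\cot\vartheta$, define
$$F_w(x)=\prod_{j=1}^n(\cos\vartheta+\mathrm i\,w\,x_j\sin\vartheta)^{2/\alpha}=\sum_{k\ge0}w^kF^{(k)}(x).$$
We use the principal branch, which is analytic because each base has positive real part. Every term of $F^{(k)}$ involves at most $k$ coordinates, so $\deg F^{(k)}\le k$. Also $F_1(x)=\exp(\frac{\mathrm i\pi}4\sum_jx_j)$, so $H=\sqrt2\,\mathrm{Im}\,F_1$.

By independence, $\mathbb E|F_w|^\alpha=(\cos^2\vartheta+|w|^2\sin^2\vartheta)^n$. Cauchy's formula therefore gives, for $1<r<\cot\vartheta$,
$$\|F^{(k)}\|_\alpha\le r^{-k}(\cos^2\vartheta+r^2\sin^2\vartheta)^{n/\alpha}.$$
The derivative of $(\cos^2\vartheta+r^2\sin^2\vartheta)^{1/\alpha}$ at $r=1$ is $(1-\cos(\alpha\pi/4))/\alpha$. This is less than $1/2$, because $(1-\cos t)/t$ is strictly increasing on $(0,\pi/2]$.

Choose $\kappa_0$ strictly between this derivative and $1/2$. For some $r>1$ close to $1$, we have $(\cos^2\vartheta+r^2\sin^2\vartheta)^{1/\alpha}<r^{\kappa_0}$. Summing a geometric series shows that $P=\sqrt2\,\mathrm{Im}\sum_{k\le\kappa_0n}F^{(k)}$ satisfies $\|H-P\|_\alpha\le2^{-\Omega(n)}$.

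Next, $F_1=2^{-n/2}\sum_T\mathrm i^{|T|}x_T$, so $\hat H(T)^2\le2\cdot2^{-n}$. Fix $\lambda\in(\kappa_0,1/2)$ and let $Q$ be the part of $H$ on levels between $\lambda n$ and $(1-\lambda)n$. By Hoeffding's inequality, $\|H-Q\|_\alpha\le\|H-Q\|_2\le2^{-\Omega(n)}$.

Finally, let $G$ be the maximum of $|H-P|+|H-Q|$ over all settings of the last $\lceil\xi n\rceil$ coordinates. It depends on at most $(1-\xi)n$ coordinates. Taking the maximum multiplies the norm by at most $2^{\lceil\xi n\rceil}$, so a small enough $\xi$ works. ∎

### 4.2 Composing Sandwiches

**Lemma 4.3.** *Let $f_0,f_1$ be $\pm1$-valued functions with sandwiches of error $\tau\le1/n$. Let $Q$ be a polynomial on $\{\pm1\}^n$ with $\|Q\|_1\le2$. On disjoint blocks $y_1,\dots,y_n$, the function*
$$\sum_T\hat Q(T)\prod_{i\in T}f_1(y_i)\prod_{i\notin T}f_0(y_i)$$
*has a sandwich of error $8^n\tau$. Its center has degree at most the maximum, over terms with $\hat Q(T)\ne0$, of the sum of the center degrees of the factors. The same holds for envelopes.*

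*Proof.* Consider one term, whose factors have sandwiches $(p_i,e_i)$. The factors have absolute value one, so the term differs from $\prod p_i$ by at most $\prod(1+e_i)-1$. By independence, this envelope has norm at most $(1+\tau)^n-1\le2n\tau$.

Sum the centers with weights $\hat Q(T)$ and the envelopes with weights $|\hat Q(T)|\le2$. The total error is at most $4n2^n\tau\le8^n\tau$. ∎

We will need to track centers and envelopes separately. Call $(a,b,c)$ *attainable* if for all large $L$ there is a $\pm1$-valued function $u$ on $N\le L^{O(1)}$ bits such that:

- $u$ and $\chi u$ have sandwiches of error $2^{-L}$;
- their centers have degree at most $aN$ and $bN$, respectively;
- both envelopes have degree at most $cN$.

**Lemma 4.4.** *For every integer $r\ge0$, the triple $(\kappa_0^r,\,1-\lambda^r,\,(1-\xi)^r)$ is attainable by balanced functions.*

*Proof.* For $r=0$, take $N=1$ and $u(x)=x$.

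Suppose the claim holds for $r$, and call that triple $(a,b,c)$. Given $L$, let $\tau=2^{-L-2}$, and choose an odd $n=O(L)$ so that $\|G\|_\alpha\le\tau$ in Lemma 4.2. Take a balanced $u$ on $N$ bits with error $8^{-n}\tau$.

Write $\vec u=(u(y_1),\dots,u(y_n))$ and set $v=H(\vec u)$. This is a function of $nN\le L^{O(1)}$ bits. Since $\vec u$ is uniform, $v$ is balanced and $\|G(\vec u)\|_\alpha\le\tau$.

Apply Lemma 4.3 with $(f_0,f_1)=(1,u)$ to $P$ and $G$, and with $(f_0,f_1)=(\chi,\chi u)$ to $Q$. The functions $1$ and $\chi$ are their own centers and have envelope zero. We get sandwiches of error $\tau$ with the following degree bounds, as fractions of $nN$.

| Function | Center | Envelope |
|---|---|---|
| $P(\vec u)$ | $\kappa_0a$ | $\kappa_0c$ |
| $\chi\cdot Q(\vec u)$ | $1-\lambda(1-b)$ | $(1-\lambda)c$ |
| $G(\vec u)$ | $(1-\xi)a$ | $(1-\xi)c$ |

Adding the center and envelope in the last row gives a polynomial $\bar G\ge G(\vec u)$ with $\|\bar G\|_\alpha\le3\tau$. It dominates both $|v-P(\vec u)|$ and $|\chi v-\chi Q(\vec u)|$.

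Adding $\bar G$ to the envelopes in the first two rows therefore gives sandwiches of error $4\tau=2^{-L}$ for $v$ and $\chi v$. Since $a\le c$ and $\kappa_0\le1-\lambda\le1-\xi$, both new envelopes have degree at most $(1-\xi)c\cdot nN$. ∎

**Lemma 4.5.** *If $(a,b,c)$ and $(a',b',c)$ are attainable and $a\le b$, then so is*
$$\big(a+a'(b-a),\ a+b'(b-a),\ c\big).$$

*Proof.* Let $\tau=2^{-L-1}$. Take $v$ on $n$ bits attaining $(a',b',c)$ with error $\tau$. Then take $u$ on $N$ bits attaining $(a,b,c)$ with error $8^{-n}\tau$. Note that $nN\le L^{O(1)}$.

Write $\vec\chi=(\chi(y_1),\dots,\chi(y_n))$ and define
$$w=v(\vec\chi)\prod_iu(y_i),\qquad\text{so that}\qquad\chi w=(\chi v)(\vec\chi)\prod_iu(y_i).$$
Let $(p,e)$ be the sandwich for $v$. Then $w$ differs by at most $e(\vec\chi)$ from
$$p(\vec\chi)\prod_iu(y_i)=\sum_{|T|\le a'n}\hat p(T)\prod_{i\in T}(\chi u)(y_i)\prod_{i\notin T}u(y_i).$$
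By Lemma 4.3, this sum has a sandwich of error $\tau$. Its center has degree at most $(a+a'(b-a))nN$, and its envelope has degree at most $cnN$.

The polynomial $e(\vec\chi)$ also has degree at most $cnN$, and has norm at most $\tau$ because $\vec\chi$ is uniform. Adding it to the envelope gives the required sandwich for $w$. The same argument with $\chi v$ in place of $v$ handles $\chi w$. ∎

### 4.3 Putting Everything Together

*Proof of Theorem 4.1.* Choose $r\ge1$ with $(\kappa_0/\lambda)^r\le\kappa/2$ and $c:=(1-\xi)^r\le\kappa$. Put $a'=\kappa_0^r$ and $b'=1-\lambda^r$. Then $0<b'-a'<1$, and $(a',b',c)$ is attainable by Lemma 4.4.

The triple $(0,1,c)$ is attained by the constant function on one bit. Applying Lemma 4.5 to it $j$ times gives an attainable triple $(a_j,b_j,c)$ with
$$b_j-a_j=(b'-a')^j,\qquad a_j\le\frac{a'}{1-b'+a'}\le\Big(\frac{\kappa_0}\lambda\Big)^r\le\frac\kappa2.$$
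For a large enough constant $j$, all three entries are at most $\kappa$.

It remains to show that $N\ge L$. Otherwise both envelopes would be pointwise at most $2^{N-L}<1$. The product of the two centers would then have the sign of $\chi$ everywhere. But it has degree at most $2\kappa N<N$, so it is orthogonal to $\chi$, a contradiction. ∎

## 5 A Statistical Query Lower Bound for Linear Students

In this section we build the features and the target score shared by both applications, and prove a lower bound for any labeling that matches low degree moments.

### 5.1 The Construction

**Parameters.** Fix $\epsilon\in(0,1/2)$ and $C\ge1$. Put $\delta=\epsilon/10$ and $\kappa=1/(12C)$. Choose $\alpha\in(1,2)$ so that the distribution function of $S$ is uniformly within $\delta$ of that of $\mathcal N(0,2)$. Let $A$ be given by Theorem 4.1. All asymptotics are as $D\to\infty$.

Let $L=\lceil(\log D)^{1/(3A)}\rceil$, take $N$ and $u$ from Theorem 4.1, and set
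$$K=\lfloor\kappa N\rfloor,\qquad\ell=\lceil2^{\sqrt L}\rceil,\qquad n_0=(\ell+2)N,\qquad d=\lfloor D^{1/(2K)}\rfloor.$$
Since $N=O((\log D)^{1/3})$, we have $\log n_0=o(\log d)$. Hence
$$(n_0/d)^N\le D^{-(1-o(1))/(2\kappa)}\le D^{-5C}.\tag{1}$$
Also $\ell=(\log D)^{\omega(1)}$, so any quantity of the form $\exp(-\ell^{\Omega(1)})$ is $D^{-\omega(1)}$.

**Features.** For $z\in\{\pm1\}^d$, let $\phi(z)$ list the $M$ monomials of degree at most $K$. Since $M\le(d+1)^K\le2^K\sqrt D$, we have $3M+1\le D$.

Take independent copies $S_x$ of $S$, one for each $x\in\{\pm1\}^d$, and define
$$Z(q)=2^{-d/\alpha}\sum_xS_x\,q(x).$$
Let $W\in\mathbb R^M$ have one coordinate $W_T$ for each monomial, equal to $Z(x_T)/\delta$ rounded to the nearest multiple of $1/M$. For $\deg q\le K$, write $W(q)=\sum_T\hat q(T)W_T$. Since $|\hat q(T)|\le\|q\|_1$,
$$|W(q)-Z(q)/\delta|\le\|q\|_1.\tag{2}$$

In the *null experiment* we independently draw $W$, a uniform bit $z_0$, a uniform $z\in\{\pm1\}^d$, and a uniform $J\in\{1,\dots,2\lceil1/\delta\rceil\}$. With $\sigma=(-1)^J$, the example is
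$$X=\big(\sigma z_0\phi(z),\ \ \sigma(\phi(z)+W),\ \ \phi(z),\ \ J\big),$$
padded with zeros to dimension $D$. The **teacher** is $h(X)=\sigma$.

**Hidden blocks.** A *secret* $\pi$ consists of an injection $\iota:[n_0]\to[d]$ and signs $\omega\in\{\pm1\}^{n_0}$. It defines the string $y=\pi(z)=(\omega_kz_{\iota(k)})_{k\le n_0}$. We split $y$ into blocks $y_1,\dots,y_\ell,y',y''$ of length $N$. The last two blocks matter only in Section 7.

Let $s=(u-\chi u)/2$. It equals $u$ on odd blocks and vanishes on even blocks. By Theorem 4.1, it has a sandwich $(p,e)$ of degree at most $K$ and error $2^{-L}$. Since $s=-\chi s$ and $p$ is orthogonal to $\chi$, we have $|\mathbb Es|\le2^{-L}$. Define
$$U=\frac{2z_0}\ell\sum_{i=1}^\ell s(y_i).$$
By Hoeffding's inequality, under the uniform measure,
$$\Pr[|U|>\ell^{-1/3}]\le\exp(-\Omega(\ell^{1/3})).\tag{3}$$

**The target score.** Let $R=\kappa N/4$, and call a block *extreme* if the sum of its bits has absolute value at least $R$. With $k=\lfloor R^2/(16N)\rfloor$, let $\beta(x)=(\sum_jx_j/R)^{2k}$. This polynomial is nonnegative, has degree at most $K$, and is at least $1$ on extreme blocks. By Khintchine's inequality, $\|\beta\|_2\le(4kN/R^2)^k\le2^{-\Omega(N)}$. Put
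$$\Gamma(y)=\sum_{i=1}^\ell e(y_i)+(\ell+1)\big(\beta(y')+\beta(y'')\big),$$
$$t=z_0\sum_{i=1}^\ell p(y_i)+\Gamma(y)+W(\Gamma\circ\pi).$$
Then $\sigma t$ is a linear function of $X$. Moreover $\Gamma\ge0$, and $\|\Gamma\|_\alpha\le O(\ell)\,2^{-\Omega(L)}\le1/\ell$.

Call an outcome *typical* if
$$|U|\le\ell^{-1/3},\qquad W(\Gamma\circ\pi)\ge-1/2,\qquad\|W\|_\infty\le2^{\log^2D}.$$
There are finitely many typical outcomes, and their coordinates are rationals with $O(\log^2D)$ bits. Since $z_0p+e\ge z_0s$, every typical outcome satisfies
$$t\ \ge\ z_0\sum_is(y_i)+(\ell+1)\big(\beta(y')+\beta(y'')\big)-\tfrac12.\tag{4}$$

**Labels.** For functions of $(z_0,y)$, write $\rho\approx\rho'$ if their Fourier coefficients agree on $y_T$ and $z_0y_T$ for all $|T|<N$.

**Definition 5.1.** A *template* is a pair of functions $\rho_1\approx1-\delta$ and $\rho_0\approx\delta$ of $(z_0,y)$. Both must be nonnegative where $|U|\le\ell^{-1/3}$, and at most $10$ in absolute value elsewhere.

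Let $Y_1=\sigma$. Let $Y_0=-\sigma$ in the binary case, and $Y_0=0$ in the three-class case, where the labels are $\{-1,0,1\}$.

Given a template and a secret, form a signed measure $\tilde{\mathcal D}_\pi$ by running the null experiment and giving $(X,Y_i)$ weight $\rho_i(z_0,\pi(z))$. Its total mass is one. Let $\mathcal D_\pi$ be its restriction to typical outcomes, normalized to be a probability distribution.

**Theorem 5.2.** *For every template and all sufficiently large $D$, the family $\{\mathcal D_\pi\}$ is $(C,\epsilon)$-hard. On each member, $\mathrm{err}(h)=\delta+o(1)$.*

### 5.2 Stable Noise

The next two lemmas show that the noise $W$ spares the target, and that it defeats every student in the null experiment.

**Lemma 5.3.** *The total variation between $\mathcal D_\pi$ and $\tilde{\mathcal D}_\pi$ is $D^{-\omega(1)}$.*

*Proof.* Since $\Gamma\ge0$, the variable $Z(\Gamma\circ\pi)$ has the law of $\|\Gamma\|_\alpha S$. By (2) and Fact 3.3,
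$$\Pr[W(\Gamma\circ\pi)<-1/2]\le\Pr[S\le-\delta\ell/4]\le\exp(1-\delta\ell/4).$$
Splitting each monomial into its positive and negative parts gives $\mathbb E|W_T|=O(1)$. By Markov's inequality and a union bound, the condition on $\|W\|_\infty$ fails with probability $D^{-\omega(1)}$.

By (3) and Definition 5.1, the mass of $|\rho_i|$ on $\{|U|>\ell^{-1/3}\}$ is $D^{-\omega(1)}$. In particular $\|\rho_i\|_1\le2$. As $W$ is independent of $(z_0,z)$, the atypical outcomes have absolute mass $D^{-\omega(1)}$ under $\tilde{\mathcal D}_\pi$. ∎

**Lemma 5.4.** *In the null experiment, every linear classifier outputs $\sigma$ with probability at most $1/2+4\delta$.*

*Proof.* A linear classifier can output $\sigma$ only if label $\sigma$ beats label $-\sigma$. This comparison is decided by an open or closed halfspace. Since $\mathbb E\sigma=0$, and closed halfspaces are complements of open ones, it suffices to show that $|\mathbb E[\sigma\mathbf 1\{F(X)>0\}]|\le4\delta$ for every affine $F$.

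For some real $w$ and polynomials $q_1,q_2,q_3$ of degree at most $K$, we can write
$$F(X)=\sigma V+q_3(z)+wJ,\qquad V=z_0q_1(z)+q_2(z)+W(q_2).$$
Let $G_\pm(r)=\Pr[\pm V+q_3(z)+r>0]$. We claim that $|G_+(r)-G_-(r)|\le6\delta$ for all $r$. If $q_2=0$, the two are equal by the symmetry of $z_0$.

Otherwise $Z(q_2)$ has the law of $aS-a'S'$, where $S'$ is an independent copy of $S$, and $a,a'$ are the $L_\alpha$ norms of the positive and negative parts of $q_2$. Its distribution function is therefore within $2\delta$ of that of a centered Gaussian $g$ with standard deviation $\sqrt{2(a^2+a'^2)}\ge\|q_2\|_1$.

Condition on $(z_0,z)$. By (2), $q_2(z)+W(q_2)$ differs from $Z(q_2)/\delta$ by at most $|q_2(z)|+\|q_2\|_1$. The density of $g/\delta$ is at most $\delta/(2\|q_2\|_1)$. Averaging over $(z_0,z)$ shows that $G_\pm(r)$ is within $2\delta+\delta$ of
$$\Pr\big[\pm(z_0q_1(z)+g/\delta)+q_3(z)+r>0\big].$$
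This probability is the same for both signs, which proves the claim.

Finally, let $m=2\lceil1/\delta\rceil$. By the claim, $\mathbb E[\sigma\mathbf 1\{F>0\}]$ is within $3\delta$ of $\frac1m\sum_{j=1}^m(-1)^jG_+(wj)$. The numbers $G_+(wj)$ are monotone in $j$ and lie in $[0,1]$. So this average has absolute value at most $1/m\le\delta$. ∎

### 5.3 Hiding the Blocks

Let $\mathcal D_{\mathrm{null}}$ be the null experiment, labeled independently by $Y_1$ with probability $1-\delta$ and by $Y_0$ otherwise. The next lemma is a version of the usual Parseval argument for parities [BFJ+94].

**Lemma 5.5.** *For every query $\psi$ and a uniformly random secret $\pi$,*
$$\Pr_\pi\big[\,|\mathbb E_{\mathcal D_\pi}\psi-\mathbb E_{\mathcal D_{\mathrm{null}}}\psi|>D^{-C}\big]=O(D^{-3C}).$$

*Proof.* Let $\psi_i(z_0,z)=\mathbb E_{W,J}\,\psi(X,Y_i)$. Index Fourier coefficients by $(j,T)$, where $j\in\{0,1\}$ is the exponent of $z_0$. By Definition 5.1, the integrals of $\psi$ under $\tilde{\mathcal D}_\pi$ and $\mathcal D_{\mathrm{null}}$ differ by
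$$\Delta=\sum_{i,j}\ \sum_{|T|\ge N}\hat\rho_i(j,T)\,\hat\psi_i(j,\iota(T))\,\omega_T.$$
The signs $\omega_T$ are orthonormal, $|\hat\rho_i|\le\|\rho_i\|_1\le2$, and $\iota(T)$ is a uniform set of size $|T|$. Cauchy–Schwarz over the four pairs $(i,j)$, followed by Parseval, gives
$$\mathbb E\Delta^2\le16\sum_{i,j}\sum_{k=N}^{n_0}\frac{\binom{n_0}k}{\binom dk}\sum_{T'\subseteq[d],\,|T'|=k}\hat\psi_i(j,T')^2\le32\Big(\frac{n_0}d\Big)^N.$$
By (1) and Markov's inequality, $\Pr[|\Delta|>D^{-C}/2]=O(D^{-3C})$. Lemma 5.3 completes the proof. ∎

*Proof of Theorem 5.2.* The error of $h$ is $\mathbb E\rho_0+o(1)=\delta+o(1)$ by Lemma 5.3.

Fix the coins of an algorithm and answer each of its queries with the value under $\mathcal D_{\mathrm{null}}$. This determines at most $D^C$ queries and an output $g$, none of which depends on $\pi$. Add the query $\mathbf 1\{g(X)\ne Y\}$.

By Lemma 5.5, for a $1-o(1)$ fraction of secrets, all the null answers are valid for $\mathcal D_\pi$. For these secrets, an oracle that gives the null answer whenever it is valid leads the algorithm to output $g$.

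By Lemma 5.4, $g$ has error at least $1/2-5\delta$ under $\mathcal D_{\mathrm{null}}$. Its error under $\mathcal D_\pi$ is therefore at least $1/2-5\delta-D^{-C}\ge1/2-\epsilon$. Averaging over the coins gives one secret for which this happens with probability $1-o(1)$. ∎

### 5.4 The Signal Distribution

Let $\rho_*$ be the density of the following distribution on $(z_0,y)$. Choose $i\in[\ell]$ uniformly. Draw $y_i$ uniformly among odd blocks, and every other $y_j$ uniformly among even blocks. Set $z_0=u(y_i)$, and draw $y',y''$ uniformly.

On the support of $\rho_*$ we have $z_0\sum_is(y_i)=1$, so $U=2/\ell$.

**Lemma 5.6.** *We have $\rho_*\approx1+U$. Moreover, a typical outcome has $t\ge1/2$ if $\rho_*(z_0,y)>0$, or if at least one of $y',y''$ is extreme.*

*Proof.* Writing out the density, and using $(1-\chi)u=2s$, gives
$$\rho_*=\frac1\ell\sum_{i=1}^\ell\big(1-\chi(y_i)+2z_0s(y_i)\big)\prod_{j\ne i}\big(1+\chi(y_j)\big).$$
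Expand the products. In any term with a factor $\chi(y_j)$, no other factor depends on block $j$, so every monomial of that term contains the whole block. The remaining terms sum to $1+U$.

The second claim follows from (4), since $z_0\sum_is(y_i)\ge-\ell$ always. ∎

## 6 Distillation Beyond Noise Rate One Half

We can now prove our first main result.

**Theorem 6.1.** *For every $\epsilon\in(0,1/2)$ and $C\ge1$, there is $c>0$ such that the following holds for all sufficiently large $D$. There are a classifier $h$ and a $(C,\epsilon)$-hard family of distributions on $\mathbb R^D\times\{\pm1\}$, with $O(\log^2D)$-bit coordinates, such that for every member:*

1. *the distribution arises from a halfspace $f$ with $(1/2+\zeta)$-Massart noise, where $\zeta\le2^{-(\log D)^c}$;*
2. *$h$ is Bayes optimal, and $\mathrm{err}(h)\le\mathrm{err}(f)\le\epsilon$.*

*Proof.* Let $\zeta=\ell^{-1/4}$, which satisfies the stated bound with $c=1/(7A)$. Put $\theta=1-\delta(2+\zeta)$ and
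$$\rho_1=\theta\rho_*+\delta(1+\zeta)-\theta U,\qquad\rho_0=\delta.$$
By Lemma 5.6, $\rho_1\approx\theta+\delta(1+\zeta)=1-\delta$.

Where $|U|\le\ell^{-1/3}$, we have $|U|\le\delta\zeta$ for large $D$, and so
$$\theta\rho_*+\delta\ \le\ \rho_1\ \le\ \theta\rho_*+\delta(1+2\zeta).\tag{5}$$
Elsewhere $\rho_*=0$ and $|U|\le2$, so $|\rho_1|\le3$. Thus $(\rho_0,\rho_1)$ is a template, and the family is hard by Theorem 5.2.

Given a typical outcome, the odds of $Y=\sigma$ against $Y=-\sigma$ are $\rho_1:\rho_0$. By (5) these odds are at least one, so $h$ is Bayes optimal.

Let $f=\mathrm{sgn}(\sigma t)$. There are two cases.

- If $\rho_*>0$, then $f=\sigma$ by Lemma 5.6, so the noise rate is at most $1/2$.
- If $\rho_*=0$, then the odds lie in $[1,1+2\zeta]$. The noise rate is at most $1/2+\zeta$ whatever the value of $f$.

Finally, the component $\theta\rho_*$ has label $\sigma$, and $f$ classifies its typical outcomes correctly. Hence $\mathrm{err}(f)\le1-\theta+o(1)\le\epsilon$. ∎

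### 6.1 Soft Labels Suffice

For comparison, we record the simple positive result.

**Proposition 6.2.** *Suppose the distribution arises from a halfspace $f$ with $(1/2+\zeta)$-Massart noise, and we can query a function $q$ with $|q(X)-\mathbb E[Y\mid X]|\le\gamma$ almost surely. Then from $\tilde O(D/\epsilon)$ unlabeled examples we can find, in polynomial time and with probability $0.99$, a halfspace whose error exceeds the Bayes error by at most $2\zeta+2\gamma+\epsilon$.*

*Proof.* Let $m(X)=\mathbb E[Y\mid X]$ and $\mathcal R=\{|q|>2\zeta+\gamma\}$. The noise condition says that $fm\ge-2\zeta$. On $\mathcal R$ we have $|m|>2\zeta$, so $f=\mathrm{sgn}\,m=\mathrm{sgn}\,q$ there.

Linear programming finds a halfspace $g$ that agrees with $\mathrm{sgn}\,q$ on the sampled points in $\mathcal R$. By the VC bound, $\Pr[X\in\mathcal R,\ g(X)\ne f(X)]\le\epsilon$.

Outside $\mathcal R$ we have $|m|\le2\zeta+2\gamma$. The excess error of $g$ is $\mathbb E[|m|\mathbf 1\{g\ne\mathrm{sgn}\,m\}]$, which gives the claim. ∎

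The linear program solves a noiseless halfspace learning problem, so it can be replaced by a polynomial SQ learner for that problem [BFKV98, DV08]. The separation between soft and hard labels therefore holds within the SQ model.

## 7 Distillation with Three Classes

In this section we give the background its own class, so that the target is Bayes optimal and the noise rate is small everywhere.

**Theorem 7.1.** *For every $\epsilon\in(0,1/2)$, every $C\ge1$ and all sufficiently large $D$, there are a classifier $h$ and a $(C,\epsilon)$-hard family of distributions on $\mathbb R^D\times\{-1,0,1\}$, with $O(\log^2D)$-bit coordinates, such that every member arises from a linear classifier with $\epsilon$-Massart noise and satisfies $\mathrm{err}(h)\le\epsilon$.*

The two spare blocks will tell the target whether an example belongs to the background. Partition the pairs $(y',y'')$ into three sets. Let $B$ contain the pairs in which at least one block is extreme. Let $B_\pm$ contain the remaining pairs with $\chi(y')\chi(y'')=\pm1$.

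**Lemma 7.2.** *There is a polynomial $g(y',y'')$ of degree at most $K$ that equals $1$ on $B_-$ and is at most $-1$ elsewhere.*

*There are also functions $P_\pm(y',y'')\geq 0$ with $P_++P_-=2$ and $P_\pm\approx1$, such that $P_+=0$ on $B_-$, $P_-=0$ on $B_+$, and $1/2\le P_\pm\le3/2$ on $B$.*

*Proof.* The bit sum of a non-extreme block takes at most $R+1$ values. By interpolation, some polynomial $I$ of degree at most $R$ equals $\chi$ on all such blocks.

Let $V(x)=\prod_r(\sum_jx_j-r)^2$, where $r$ ranges over these values. Then $V$ vanishes on non-extreme blocks and is at least $1$ on extreme ones. For a large enough $\Lambda$, the polynomial
$$g=-I(y')I(y'')-\Lambda\big(V(y')+V(y'')\big)$$
has the required values. Its degree is at most $2R+2\le K$.

Let $\nu$ be the indicator of extreme blocks, and set
$$P_\pm=1\pm\chi(y')\chi(y'')\Big(1-\frac{\nu(y')+\nu(y'')}2\Big).$$
Each nonconstant term is the parity of one block times a function of the other, so $P_\pm\approx1$. The pointwise claims follow from the formula. ∎

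*Proof of Theorem 7.1.* Put $\theta=1-\delta-\delta^2$ and
$$\rho_1=\theta P_+\big(\rho_*\mathbf 1_{B^c}+(1+U)\mathbf 1_B\big)+P_-(\delta^2-\theta U),\qquad\rho_0=\delta P_-.$$
Multiplying by a function of disjoint variables preserves the relation $\approx$. Neither $\rho_*$ nor $U$ depends on $(y',y'')$, so Lemmas 5.6 and 7.2 give
$$\rho_1\approx\theta(1+U)+\delta^2-\theta U=1-\delta,\qquad\rho_0\approx\delta.$$
Where $|U|\le\ell^{-1/3}\le\delta^2$, both functions are nonnegative. Elsewhere $\rho_*=0$, and both are at most $6$ in absolute value. So this is a template. By Theorem 5.2, the family is hard and $\mathrm{err}(h)\le\epsilon$.

Let $\Lambda'$ exceed $|t|$ on all typical outcomes. Define the target $f$ by giving the labels $+1,-1,0$ the scores $\sigma t$, $-\sigma t$ and $\Lambda'g$, respectively. All three are linear in $X$. We check the noise rate at a typical outcome of positive mass.

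- **On $B_+$.** Here $\rho_0=0$, so $Y=\sigma$ and $\rho_*>0$. By Lemma 5.6 we have $t>0$, and $g\le-1$, so $f=\sigma$. There is no noise.
- **On $B_-$.** Here $g=1$, so $f=0$. We have $\rho_0=2\delta$ and $\rho_1\le4\delta^2$, so the noise rate is at most $2\delta$.
- **On $B$.** By Lemma 5.6 we have $t>0$, and $g\le-1$, so $f=\sigma$. We have $\rho_1\ge\theta(1-\delta^2)/2\ge1/3$ and $\rho_0\le3\delta/2$, so the noise rate is at most $5\delta$.

In every case the noise rate is at most $\epsilon$. ∎
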